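# (k, z)-CLUSTERING OF UNWEIGHTED POINTS UNDER ARBITRARY DISTANCE UPDATES REDUCES TO STATIC CLUSTERING WITH LOSS ε

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study (k, z)-clustering of a fixed set of n unweighted points whose polynomially bounded metric distances may both increase and decrease. We show that the updates cost only ε in the approximation ratio. Any static α-approximation for vertex-weighted graphs that runs in near-linear time yields a randomized fully dynamic (α + ε)-approximation with polylogarithmic amortized time per changed distance. The reduction opens no extra centers, serves all k at once, and works against an adaptive adversary. The centers are stored implicitly and can be listed in $\tilde O(k)$ time. Together with a near-linear static local search, this gives a (5 + ε)-approximation for k-median that processes u changes in total time $\tilde O(n^2+u)$. The previous algorithm in this model is deterministic and allows weights, but handles only decreases and takes $\tilde O(kn^2)$ time. For weighted points we prove a barrier: under SETH, any constant ratio below $2^z$ requires $n^{1-o(1)}$ time per operation.

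## 1 INTRODUCTION

In many clustering tasks the items stay the same while their relationships evolve. Anonymous (2027) recently modeled this by fixing a point set and letting an adversary update the distances. For distance decreases, they maintain a constant-factor approximate (k, z)-clustering by local search in total time $\tilde O(kn^2)$, and they ask whether the factor k can be removed.

Their argument relies on two choices. Updates must be monotone, so that the cost is a potential. The algorithm must be local search, so that progress can be detected in a swap table. A better static algorithm therefore gives no better dynamic one. This raises a more general question: *does clustering under distance updates need its own approximation algorithms, or can it inherit the ratio of any fast static algorithm?*

We show that it can inherit the ratio when the points are unweighted. With weights, there is a ratio that no static progress can help to beat.

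### 1.1 Terminology and Problem Statement

**(k, z)-clustering.** Let $(P,d)$ be a metric space on n points and let $z\ge1$ be a constant. The cost of $S\subseteq P$ is $\sum_{v\in P}d(v,S)^z$, and OPT is the least cost of at most k centers. In the *weighted* problem, each term is multiplied by the weight of v. We write $B(v,r)$ for a closed ball. The *row* of v is the list of all points sorted by distance from v.

**Distance updates.** Updates arrive in batches of changed distances. After each batch, d is a metric whose distances between distinct points lie in $[1,n^{O(1)}]$. A point is *touched* when one of its distances changes. Arithmetic has unit cost, and $\tilde O$ hides polylogarithmic factors.

**Definition 1.1 (static solver).** Consider a connected graph with m edges, positive integer edge lengths, and integer vertex weights in $[0,W]$. The *direct cost* of a vertex set S is its weighted cost when each vertex of positive weight outside S must reach S by a single edge. An *(α, t)-solver* receives such a graph, of diameter at most an arbitrary constant Δ, and a budget k. With probability at least 1/2, it returns at most k vertices whose shortest-path cost is at most α times the least direct cost of at most k vertices. It runs in time $m\,t(m)\,\mathrm{polylog}(mW)$, where $t\geq1$ is nondecreasing.

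Shortest-path cost never exceeds direct cost. Hence every α-approximation for vertex-weighted graphs is a solver.

### 1.2 Our Contributions

Our main result is the following reduction.

**Theorem 1.2.** *Fix constants $z,\alpha\ge1$ and $\varepsilon>0$, and suppose that an (α, t)-solver exists. There is a randomized algorithm for unweighted point sets under distance increases and decreases such that:*

- *preprocessing takes $\tilde O(n^2\,t(n^2))$ time, and u distance changes take $\tilde O((n+u)\,t(n^2))$ time in total;*
- *after each batch and for every k, it holds an implicit set $S_k$ of at most k centers, which can be listed in $\tilde O(k)$ time and tested for membership in $\tilde O(1)$ time;*
- *over any polynomial number of adaptively chosen batches, with high probability every $S_k$ is (α + ε)-approximate.*

Thus a near-linear solver gives polylogarithmic update time, and an almost-linear solver gives $n^{o(1)}$ update time. To make the theorem unconditional, we supply a solver. Let $\alpha_z=x^z$, where x is the positive root of $3x^z=1+2(x+2)^z$. For example, $\alpha_1=5$.

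**Theorem 1.3.** *For all constants $z\ge1$ and $\varepsilon>0$, there is an $(\alpha_z+\varepsilon,1)$-solver.*

**Corollary 1.4.** *In the setting of Theorem 1.2, an $(\alpha_z+\varepsilon)$-approximation can be maintained under u distance changes in total time $\tilde O(n^2+u)$. For k-median the ratio is $5+\varepsilon$.*

This bound is near-linear in the length of the input. It removes both the factor k and the monotonicity assumption of Anonymous (2027), and keeps their k-median ratio. Unlike their algorithm, ours is randomized and requires unit weights and the exact triangle inequality. We also do not bound the number of center changes.

The restriction to unit weights reflects a real obstacle.

**Theorem 1.5.** *Assume SETH for randomized algorithms, and fix $z\ge1$ and $\varepsilon>0$. For points with fixed, polynomially bounded weights under distance increases and decreases, no algorithm with polynomial preprocessing maintains a $(2^z-\varepsilon)$-approximation with $O(n^{1-\varepsilon})$ amortized time per update and per listing of the centers. This holds even for $k=n^{o(1)}$.*

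## 2 RELATED WORK

**Static clustering.** The polynomial-time ratio for k-median has reached $1+2/e+\varepsilon$ (OpenAI, 2026), which is below the barrier of Theorem 1.5. On graphs, Thorup (2005) obtains a ratio of about 9 in near-linear time. Jiang et al. (2025) obtain about 6 in almost-linear time by local search. Forster et al. (2026) give a near-linear constant-factor approximation for every z. Theorem 1.3 treats only the restricted task of Definition 1.1. It uses the test swaps of Gupta & Tangwongsan (2008), who simplified Arya et al. (2004), and the gain decomposition of Schubert & Rousseeuw (2021).

**Dynamic clustering.** Under point updates, Bhattacharya et al. (2025) maintain a constant-factor k-median solution with $\tilde O(k)$ update time. Cruciani et al. (2026) maintain a constant factor on incremental graphs. Both update times grow at least linearly with k. To our knowledge, no earlier reduction for distance updates preserves the static ratio with overhead independent of k.

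**Borrowed techniques.** Our radii are a variant of those of Mettu & Plaxton (2003) and Bădoiu et al. (2005). Deleting a few non-isolated optimal centers is an idea used by Cohen-Addad et al. (2019) and, dynamically, by Fichtenberger et al. (2021). We also use shifting (Baker, 1994) and periodic recomputation on a small core (Gupta & Peng, 2013).

## 3 TECHNICAL OVERVIEW

**Rebuilding by scale.** Let $\Lambda\approx\mathrm{OPT}$. Only about $\Lambda/r^z$ points can pay distance r, and a comparable number of updates is needed to change their total cost noticeably. So we want to re-solve scale r periodically, each time in $\tilde O(\Lambda/r^z)$ time. A touched point is handed to a coarser scale, which is rebuilt more often. Separating the scales and sparsifying them costs extra centers, and the main difficulty is to pay for these.

**Paying for extra centers.** We show that there is a number K with two properties. A small constant fraction of K optimal centers can be deleted cheaply. Moreover, all but O(K) optimal clusters are tight and isolated. Every source of extra centers in our algorithm is bounded by a smaller fraction of K, with no additive term. When K is small, no extra center is used at all.

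**Blocks.** The tight clusters may far outnumber K, so a rebuild cannot read them all. We maintain them separately as *blocks*. By the triangle inequality, one untouched point in the core of a block fixes the block's distance to every other point. Destroying a block therefore requires touching its whole core, which pays for its maintenance.

**Closing blocks.** An optimal solution may leave some blocks without a center, as when k is close to n. A rebuild sees only a few blocks, chosen by rounded size and rounded service distance. An exchange argument shows that closing these is almost as good.

Section A treats blocks and Section B proves Theorem 1.2. Sections C and D prove Theorems 1.3 and 1.5.

## 4 CONCLUSION

For unweighted points, any improvement in near-linear static clustering on vertex-weighted graphs now carries over to arbitrary distance updates. It remains open whether the reduction can be derandomized, and whether the ratio $2^z+\varepsilon$ is attainable for weighted points.

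## REFERENCES

- A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017; arXiv:1706.06407.
- Anonymous. Dynamic local search under distance updates for (k, z)-clustering. ICLR 2027 submission.
- V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for k-median and facility location problems. SIAM J. Comput., 2004.
- M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.
- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. J. ACM, 1994.
- S. Bhattacharya, M. Costa, E. Farokhnejad. Fully dynamic k-median with near-optimal update time and recourse. STOC 2025.
- V. Cohen-Addad, P. Klein, C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. SIAM J. Comput., 2019.
- E. Cruciani, S. Forster, A. Skarlatos. Incremental (k, z)-clustering on graphs. ICALP 2026.
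- H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Consistent k-clustering for general metrics. SODA 2021.
- S. Forster, Y. Nazari, R. Rao K. N., A. Skarlatos. Faster randomized and deterministic k-clustering on graphs. arXiv:2607.07615, 2026.
- A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
- M. Gupta, R. Peng. Fully dynamic (1+ε)-approximate matchings. FOCS 2013.
- S. Jiang, Y. Jin, J. Lou, P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.
- R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.
- OpenAI. The approximation threshold for metric k-median. Preprint, 2026.
- E. Schubert, P. Rousseeuw. Fast and eager k-medoids clustering. Inf. Syst., 2021.
- M. Thorup. Quick k-median, k-center, and facility location for sparse graphs. SIAM J. Comput., 2005.

# APPENDIX

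## A BLOCKS AND A REFERENCE SOLUTION

**Parameters.** In bounds on costs and numbers of centers, $O(\cdot)$ hides only z and α. We choose, in this order:

1. a sufficiently small constant $\gamma=\gamma(z,\alpha,\varepsilon)$, and $L=\gamma^{-2}$;
2. a sufficiently large integer constant H;
3. $\delta=c/\log^2n$, for a sufficiently small constant c.

The letter C denotes constants that may depend on $z,\alpha,\gamma,H$, but not on c.

We run one *copy* of the algorithm for each triple $(\Lambda,K,\sigma)$. Here $1\le\Lambda\le n^{O(1)}$ and $1\le K\le2n$ are powers of two, and $\sigma\in\{0,\dots,H-1\}$. Within a copy, put
$$\lambda=\Lambda/K,\qquad \theta_b=2^{\sigma+H(b-1)}(\lambda/n)^{1/z},\qquad a_b=\frac{\theta_b}{100L},\qquad D_b=\frac{\lambda}{\theta_b^z},\qquad m_b=KD_b .$$
We assume $2^H\ge200L$, so $\theta_{b-1}\le a_b/2$. The *levels* are $1,\dots,b_{\max}$, where $b_{\max}=O(\log n)$ is the first b with $a_b\ge\lambda^{1/z}$. At every level, $D_b\ge1/C$.

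**Radii.** Define $\rho(v)=\min\{r:|B(v,r)|\,r^z\ge\lambda\}$. It depends only on the row of v and lies in $(\theta_0,\lambda^{1/z}]$. It is 1-Lipschitz, since $B(v,r+d(u,v))\supseteq B(u,r)$. For $r\ge\rho(v)$ we have $|B(v,r)|\ge\lambda/r^z$. At most $\lambda/\rho(v)^z$ points are at distance strictly less than $\rho(v)$ from v.

### A.1 Maintaining the Blocks

A point x with $\rho=\rho(x)$ is a *seed* if
$$|B(x,3\rho)\setminus B(x,\gamma^2\rho)|\le\gamma^{z+1}\lambda/\rho^z .$$
Creating a *block* from x fixes $\rho_Q=\rho$, the function $d_Q=d(x,\cdot)$, and three sets:

- the *members* $Q=B(x,\rho/10)$;
- the *inner points* $B(x,\gamma\rho)$;
- the *core* $B(x,\gamma^2\rho)$.

None of these changes later. An *anchor* of Q is a core point not touched since Q was created. The block is *live* while it has an anchor, and *retired* afterwards. A point is *outer* if it is not inner in any live block.

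After each batch, we retire the blocks without anchors. Then, while some seed is outer, we create a block from it.

The row of an anchor y has not changed since creation. So every live block satisfies:

- **(B1)** $|d(y,v)-d_Q(v)|\le\gamma^2\rho_Q$ for all v, and $|\rho(y)-\rho_Q|\le\gamma^2\rho_Q$.
- **(B2)** The core has at least $\lambda/(2\rho_Q^z)$ points, $|Q|\le\lambda/\rho_Q^z$, and at most $\gamma^{z+1}\lambda/\rho_Q^z$ members lie outside the core.
- **(B3)** Every member v has $0.8\rho_Q\le\rho(v)\le1.2\rho_Q$.
- **(B4)** If $x\notin Q$ and p is inner in Q, then $d(x,p)=(1\pm O(\gamma))\,d(x,y)$.

**Lemma A.1.** *Live blocks are disjoint. Over u distance changes, the created blocks have total size $O(n+u)$.*

*Proof.* Suppose that x is a seed of radius ρ and that $B(x,\rho/10)$ meets a live block Q with anchor y. Then $d(x,y)\le\rho/10+\rho_Q/9$, so ρ and $\rho_Q$ are within a factor 2. The core of Q lies in $B(x,3\rho)$ and has more than $\gamma^{z+1}\lambda/\rho^z$ points. It therefore meets $B(x,\gamma^2\rho)$. By (B1), $d_Q(x)\le5\gamma^2\rho_Q$. Thus x is inner in Q and creates no block.

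Each retired block had at least half of its members touched while it was live. Together with disjointness, this gives the size bound. □

For an inner point p, let $\psi_Q(p)$ be the sum of the z-th powers of the $|Q|$ smallest distances in its row. The *representative* of a live block is an inner point minimizing $\psi_Q(\cdot)$, and $\psi_Q$ denotes the minimum. A retired block keeps its last representative.

**Lemma A.2.** *For every inner point p of a live block,*
$$\psi_Q(p)\le\sum_{v\in Q}d(v,p)^z\le(1+O(\gamma))\psi_Q(p).$$
*Moreover, $\psi_Q=O(\gamma^{z+1}\lambda)$.*

*Proof.* The first inequality is immediate. Members are within $(0.1+2\gamma)\rho_Q$ of p, while non-members are at distance at least $(0.1-2\gamma)\rho_Q$. Exchanging the non-members counted in $\psi_Q(p)$ for the omitted members gives the second inequality. For the last claim, take p to be an anchor and use (B2). □

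### A.2 The Reference Solution

Fix the present time and $k<n$; the case $k=n$ is trivial. Let $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$.

Relative to a center set F, a live block is *occupied* if one of its inner points is in F, and *vacant* otherwise. In each occupied block we *designate* one such center. All other centers of F are *spare*. Let Y consist of the outer points and the members of vacant blocks, and put $Y_b=\{v\in Y:\rho(v)\ge a_b/2\}$.

**Lemma A.3.** *There are $K\le2k$, a shift σ, and sets $F_0\subseteq F$ such that:*

1. *$|F|\le k-\lfloor\gamma K\rfloor+O(\gamma^2)K$, and $F_0$ costs at most $\mathrm{OPT}+O(\gamma)\Lambda$.*
2. *$d(v,F)\le L\rho(v)$ for all v.*
3. *There are at most CK spare centers and at most CK vacant blocks.*
4. *$\sum_{Q\text{ live}}\psi_Q\le\sum_{Q\text{ occupied}}\sum_{v\in Q}d(v,F_0)^z+O(\gamma)\Lambda$.*
5. *$\sum_{b\ge0}|Y_b|\theta_b^z\le\gamma^{z+1}\Lambda$, and at most $\gamma^2K$ spare centers have their radius in $\bigcup_b(a_b/2,\theta_b]$.*

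*Proof.* Call a center o *crowded* if another center is within $8\rho(o)$ of it. Fix an optimal solution. Let K be the least power of two for which it has at most K crowded centers, with radii taken for $\lambda=\Lambda/K$.

**Items 1 and 2.** If $K=1$, let $F_0$ be the optimal solution. Otherwise, more than K/2 centers are crowded for the radii ρ′ defined by 2λ. Join each of them to one witness. This graph is 3-colorable, so more than K/6 of them have the same color. Among these, delete the $\lfloor\gamma K\rfloor$ centers with the cheapest clusters to obtain $F_0$. Their witnesses remain, and their clusters cost at most 6γΛ in total.

Consider a deleted center o. Its clients at distance less than $\rho'(o)$ now pay at most $9^z\cdot2\lambda$ together. Its other clients pay at most $9^z$ times their old cost. So the cost grows by $O(\gamma)\Lambda$. In particular, $F_0$ costs at most 2Λ. It has at most K crowded centers.

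Start from $F=F_0$, scan the points by increasing radius, and add v if $d(v,F)>L\rho(v)$. The balls $B(v,\rho(v))$ of the added points are disjoint, and each costs at least $(L-1)^z\lambda$ under $F_0$. Hence $O(\gamma^2)K$ points are added.

**Item 4.** If a block has no inner point in $F_0$, its core is at distance at least $\gamma\rho_Q/2$ from $F_0$. There are thus $O(K/\gamma^z)$ such blocks, and they include all vacant blocks. At most K blocks have a crowded center of $F_0$ as an inner point. By Lemma A.2, these two classes contribute $O(\gamma)\Lambda$. Every other block has an uncrowded inner center, which serves all its members in $F_0$. Lemma A.2 gives item 4.

**Item 3.** Let $C_0$ denote constants depending only on z and γ. The outer points with $d(v,F_0)\ge\gamma^2\rho(v)/2$ satisfy $\sum\rho(v)^z\le C_0\Lambda$.

For each remaining outer point v, call its nearest center $o\in F_0$ *special*. Since v is not a seed, its annulus has more than $\gamma^{z+1}\lambda/\rho(v)^z$ points. If o is uncrowded, it serves all of them, each at distance at least $\gamma^2\rho(v)/2$. So there are at most $C_0K$ special centers. Every outer center of $F_0$ is special.

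Designate centers from $F_0$ when possible. A spare center is then special, crowded in $F_0$, or in $F\setminus F_0$. This proves item 3.

**Item 5.** The points v that make o special have $d(v,o)<\rho(o)$ and $\rho(v)\le2\rho(o)$. They contribute at most $2^z\lambda$ to $\sum\rho(v)^z$. So does each vacant block. Thus $\sum_{v\in Y}\rho(v)^z\le C_0\Lambda$.

Choose σ uniformly at random. By a geometric sum, the first quantity in item 5 has expectation at most $2(200L)^zC_0\Lambda/H$. The second has expectation at most $C_0K(1+\log_2(200L))/H$. For large H, Markov's inequality gives a shift satisfying both bounds. □

## B THE DYNAMIC REDUCTION

### B.1 State of the Algorithm

A block has *level* b if $\theta_{b-1}<\rho_Q\le\theta_b$. It is *closable* if also $\rho_Q\le a_b$. When discussing level b, we write
$$a=a_b,\qquad g=10La=\theta_b/10,\qquad \ell=\lceil D_{b-1}/\delta\rceil,\qquad N=\lceil K/\delta\rceil .$$

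**Links.** When a closable block Q is created, consider the points p with $\gamma\rho_Q<d_Q(p)\le g$ in order of $d_Q$. We store a *link* $(Q,p)$ for each of the first ℓ, or for all if there are fewer. The *type* of a link consists of $|Q|$ and $d_Q(p)$, both rounded up to powers of $1+\gamma$. Each level has at most C types. For each level and type, we keep the links grouped by their endpoint p. Links are removed when their block retires.

**Options.** A *pattern* of level b consists of at most N *opened* points and at most N *closed* blocks of that level. Its *price* is the number opened minus the number closed. Each level stores some patterns, called *options*, each with a *value*. It also stores a set of *settled* points. A point that is neither settled nor in a live block is *pending*.

**Events.** A point has an *event* when it is touched, joins a live block, or leaves one. An event makes the point unsettled.

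After each batch, we update the blocks. We then find the lowest level b, if any, with more than $\delta m_b$ events since its last rebuild, counting events at all points. For levels $b,\dots,b_{\max}$, we delete the options and retired blocks and unsettle the settled points. We then rebuild these levels in increasing order. Initially all levels are built.

Let $t_b$ be the time of the last rebuild of level b. Then $t_1\le t_2\le\cdots$, and at most $\delta m_b$ events have occurred since $t_b$.

**Output.** A choice of one option per level defines a solution. It consists of the pending points, the opened points, and the representatives of all stored blocks that are not closed, whether live or retired. Its *size bound* and *estimate* are
$$\#\text{pending}+\#\text{stored blocks}+\sum\text{prices},\qquad\qquad \sum_{Q\text{ live}}\psi_Q+\sum\text{values}.$$
Among the copies with $K\le2k$, we let $S_k$ be a solution of least estimate whose size bound is at most k.

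### B.2 Rebuilding a Level

A point is *low* if it is settled at a level below b or belongs to a live block of a level below b. Let U be the set of pending points with $\rho\le4a$. If $|U|>m_{b-1}$, the level *fails*: it stores no options and settles nothing. Otherwise we use one fixed anchor for each live block and perform four steps.

**Step 1: import.** For each type, go through the endpoints and *import* N links at each, or all its links if it has fewer. Stop as soon as $N\ell+\lceil m_{b-1}/\delta^2\rceil$ links of the type are imported. A block is *imported* if one of its links is.

**Step 2: build the kernel.** The *list* of $v\in U$ consists of the first ℓ points of its row, restricted to distance at most g. The *clients* are:

- $s=\lceil K\delta^{-4}\log n\rceil$ independent uniform samples from U, each of weight $|U|/s$ (none if U is empty);
- the anchor of each imported block Q, with weight $|Q|$. Its list consists of the endpoints of the imported links of Q.

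The kernel is a graph on the clients, their listed points, and a new vertex ∗. For each client x and each p in its list, add:

- an edge xp of length $d(x,p)$;
- if p is low, an edge x∗ of length $d(x,p)+\theta_{b-1}$;
- if p belongs to a live level-b block with anchor y, an edge of length $d(x,y)$, which joins x to y if the block is imported and to ∗ otherwise.

Also join every vertex to ∗ with length $\theta_b$. Drop loops, keep the shortest of parallel edges, and round lengths up to multiples of $\theta_{b-1}$. Give ∗ the weight $\lceil4\alpha m_{b-1}\rceil$, so that every solution of cost at most 3αΛ contains it. Other non-clients have weight zero.

After scaling, this is an input for the solver, with polynomial weights and diameter at most $2^{H+1}$. We amplify the solver's success probability by repetition.

**Step 3: solve and patch.** For every positive multiple τ of δΛ up to 3Λ, binary search for a budget at which the solver returns a set S of cost at most ατ. If some j vertices have direct cost at most τ, all budgets from j upwards succeed. In that case $|S|\le j$.

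Next, scan the imported anchors and the sampled clients with $\rho\le2a$. Add each one to S if its kernel distance to the current S exceeds g. We call these additions *patches*.

The resulting set closes the imported blocks whose anchors it omits. It opens its vertices other than ∗ and the imported anchors. If both numbers are at most N, store this pattern as an option. Its value is its kernel cost plus δΛ, rounded up to a multiple of δΛ.

**Step 4: settle** all $v\in U$ with $\rho(v)\le a$.

### B.3 Analysis of a Rebuild

All distances in this subsection are taken at time $t_b$. For a pattern π that closes only imported blocks, define two functions.

- $f_\pi(v)$ is the minimum of $\theta_b$, the distance from v to the opened points, its distance to the fixed anchors of unclosed live level-b blocks, and $\theta_{b-1}$ plus its distance to the low points.
- For $v\in U$, $h_\pi(v)$ is the length of the shortest edge that v would create, if sampled, to ∗, to an opened point, or to the anchor of an unclosed imported block. This includes its edge of length $\theta_b$ to ∗. We put $h_\pi(v)=0$ if v is opened.

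Both functions lie in $[0,\theta_b]$ and are independent of the sample. The function $f_\pi$ is 1-Lipschitz, and every edge x∗ has length at least $f_\pi(x)$. Hence the kernel distance from v to the vertex set of π is at least $f_\pi(v)$.

**Lemma B.1.** *With high probability, both of the following hold.*

1. *For every π, the weighted sample estimates $\sum_Uf_\pi^z$ and $\sum_Uh_\pi^z$ within δΛ.*
2. *Every row prefix that lies in U and has at least $D_b$ points receives sample weight at least half its size.*

*Proof.* There are $n^{O(N)}$ patterns, and $|U|\theta_b^z\le C\Lambda$. By Hoeffding's inequality, each estimate fails with probability at most $2\exp(-s\delta^2/C)$. There are at most $n^2$ prefixes as in item 2, and each contains a fraction at least $1/(CK)$ of U. A Chernoff bound and a union bound finish the proof. □

Each rebuild uses fresh randomness, and the lemma covers all patterns. It therefore also covers patterns that depend on later updates. From now on we assume that Lemma B.1 and the solver's guarantee hold at every rebuild.

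**Lemma B.2.** *Step 3 adds $O(\gamma^2\tau/\lambda)$ patches. For every option π, each point settled in Step 4 has $f_\pi\le2g$.*

*Proof.* We claim that each patch x has client weight $\Omega(\lambda/a^z)$ within kernel distance 4a. For an anchor this follows from (B2).

Otherwise, consider the first $\lceil\lambda/(2a)^z\rceil$ points in the row of x. They are listed, lie within 2a of x, and have radius at most 4a. None is low or in an unimported level-b block, since x would then be within 4a of ∗. If one is in an imported block, that block's anchor supplies the weight. If not, all are in U, and Lemma B.1 applies.

Patches are more than g apart from each other and from the solver's output. Each thus accounts for a separate $\Omega(L^z\lambda)$ of a cost that is at most ατ. This proves the first claim.

For a settled point v, consider the first $\lceil\lambda/a^z\rceil$ points in its row. They lie within a of v and have radius at most 2a. By Lemma B.1, one of them is low, is in a level-b block, or is sampled. After patching, v is therefore within 2a of a point with $f_\pi\le g$. □

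### B.4 The Estimates Are Valid

**Lemma B.3.** *In every copy, every choice of options gives a solution of cost at most $1+O(\gamma)$ times its estimate.*

*Proof.* We prove the following by induction on b, for all times, all choices of options, and *arbitrary* inner points as representatives:

(∗) Each point settled at a level at most b, and each member of a live block of such a level, is within $\theta_b$ of a center supplied by these levels.

Let π be the option of level b. Consider a point x untouched since $t_b$ with $f_\pi(x)<\theta_b$. Suppose that at time $t_b$ it was in no live block, or in a block closed by π. We claim that it is now within $(1+O(\gamma))f_\pi(x)$ of a center.

The row of x is unchanged, so we may measure its distances at time $t_b$. No level up to b has been rebuilt since, so every block of these levels stored then is still stored. If $f_\pi(x)$ is attained at an opened point, the claim is immediate. If it is attained at an anchor, use (B4). If it is attained at a low point, use (∗) for $b-1$ at time $t_b$, with the present representatives.

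By Lemma B.2, the claim applies to every point still settled at level b.

Now let Q be a live block closed by π. Let r be the kernel distance to the option from the anchor used at $t_b$. All kernel edges at that anchor have length at least $\gamma\rho_Q/2$, so $\gamma\rho_Q/2\le r\le g$. A present anchor y has $f_\pi(y)\le r+2\gamma^2\rho_Q$, and the claim applies to y. Thus the core points are within $(1+O(\gamma))r$ of a center. The other members number at most $2\gamma^{z+1}|Q|$ and are within $2r+\rho_Q=O(r/\gamma)$ of one. So Q costs at most $(1+O(\gamma))|Q|r^z$.

Members of an unclosed live block are within $\rho_Q$ of its representative. Together, these bounds prove (∗).

By Lemma B.1, the settled points and closed live blocks of level b cost at most $1+O(\gamma)$ times the value of π. Lemma A.2 covers the unclosed live blocks. Pending points cost nothing. □

### B.5 A Good Choice of Options Exists

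We work in the copy given by Lemma A.3. The sets F and $Y_b$ refer to the present time.

We use the greedy hitting-set bound: at most 2n subsets of a set X, each of size at least $D>0$, are hit by at most $(|X|/D)(1+\ln 2n)$ points. No additive term is needed, since a nonempty family forces $|X|\ge D$.

Fix b, and assume inductively that the lower levels did not fail. Put $t_0=t_1$ and define:

- X, the points with an event after $t_{b-1}$. We have $|X|\le\delta m_{b-1}$.
- $\mathcal V_b$, the vacant closable level-b blocks that were already live at $t_b$.
- $R_b$, the spare centers with radius in $(a_{b-1}/2,\theta_b]$, together with the designated centers of blocks of level at most b created after $t_b$.

Creating or retiring a block of level at most b causes at least $D_b/2$ events. Thus
$$\text{at most }2\delta K\text{ such blocks were created or retired after }t_b. \tag{1}$$

Call a point *safe* if at time $t_b$ it was low, or was inner in a live level-b block outside $\mathcal V_b$. Let E be the set of unsafe points whose radius at $t_b$ was at most $\theta_b/2$. It contains U, all unsafe listed points, and all unsafe endpoints of level-b links.

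**Lemma B.4.** *Every point outside X with $\rho\le a_{b-1}$ is low at $t_b$. Also, $E\setminus X\subseteq Y_{b-1}$ and $|E|\le m_{b-1}$. In particular, level b did not fail.*

*Proof.* A point outside X has kept its radius and block membership since $t_{b-1}$. Suppose its radius is at most $a_{b-1}$, which requires $b>1$. Then either it is in a block of level below b, or it was settled by the end of the rebuild at $t_{b-1}$.

A point of $E\setminus X$ therefore has radius above $a_{b-1}$. By (B3), it is in no block of level above b. Being unsafe, it is outer or belongs to a block of $\mathcal V_b$. Hence it lies in $Y_{b-1}$. Lemma A.3 gives $|E|\le(\gamma^{z+1}+\delta)m_{b-1}$. □

**Lemma B.5.** *There is a set Z of at most $C\delta K\log n$ points with the following properties. Call a point a* target *if it is safe or lies in $R_b\cup Z$.*

1. *Every $v\in U\setminus X$ has a target in its list at distance at most $d(v,F)+\theta_{b-1}$.*
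2. *Every $Q\in\mathcal V_b$, with present anchor y, has a link $(Q,p)$ to a target with $d_Q(p)\le(1+O(\gamma))d(y,F)+\theta_{b-1}$.*

*Proof.* Let x be such a point v or anchor y. Its row is unchanged since $t_b$. Let o be its nearest center in F. Then $d(x,o)\le4La$ and $\rho(o)\le g$.

If $\rho(o)>a_{b-1}/2$, then o is a target. Indeed, either $o\in R_b$, or o is designated in an occupied block of level at most b that was live at $t_b$.

Otherwise, the present ball $B(o,a_{b-1}/2)$ has at least $D_{b-1}$ points, all of radius at most $a_{b-1}$. Any of them outside X is low. Put into Z a hitting set for those balls that lie inside X; it has size $O(\delta K\log n)$.

In either case there is a target p with $d(x,p)\le d(x,F)+\theta_{b-1}$. If $x=y$, then p is not inner in Q: either $p\in F$ and Q is vacant, or $\rho(p)\le a_{b-1}$ and (B3) applies. Moreover, $d(y,F)\ge\gamma\rho_Q/2$, so (B1) gives the stated bound on $d_Q(p)$.

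These distances are below g. So if p is not listed or linked, there are ℓ listed or linked points that are no farther. If one of them is safe, use it. Otherwise all lie in E. Add to Z a hitting set for these sets, of size $O((m_{b-1}/\ell)\log n)=O(\delta K\log n)$. □

The links in Lemma B.5 need not have been imported. The next lemma exchanges them for imported ones.

**Lemma B.6.** *There is a pattern of price at most $|R_b|-|\mathcal V_b|+C\delta K\log n$ whose vertex set has direct kernel cost at most*
$$(1+O(\gamma))\sum_{v\in A_b}d(v,F)^z+O(\gamma^{-z})|Y_{b-1}|\theta_{b-1}^z+|Y_b|\theta_b^z+C\delta\Lambda. \tag{2}$$
*Here $A_b$ consists of the members of blocks in $\mathcal V_b$ and the points of $U\setminus X$ with $\rho\le a_b$.*

*Proof.* **Pools.** For each $Q\in\mathcal V_b$, take its link $(Q,p)$ from Lemma B.5. We show that either this link is imported, or there is a *pool*: N imported links of the same type, from distinct blocks, all ending in targets.

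If Step 1 did not reach its limit for this type, then either $(Q,p)$ or N other links at p were imported.

Suppose it reached the limit. As long as fewer than N blocks have an imported link of this type to a target, at least $m_{b-1}/\delta^2$ imported links of the type belong to other blocks. These end in E, so some point of E receives at least $\delta^{-2}$ of them. Add that point to Z, making it a target.

No point receives more than N imported links of one type. So an addition can occur only if $N\ge\delta^{-2}$. The number of additions is then at most $\lceil N\delta^2\rceil\le2N\delta^2\le4\delta K$ per type.

**Exchange.** If the link of Q is imported, choose it. Otherwise choose a uniformly random link from its pool, independently for each Q. Discard a random choice if its block is the block of another choice, or has the endpoint of another choice as an inner point. The expected number of discarded choices is at most $2|\mathcal V_b|^2/N\le C\delta K$.

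Call $v\in U\setminus X$ *harmed* if its target is inner in a randomly chosen block. The expected number of harmed points is at most $|U||\mathcal V_b|/N\le C\delta m_b$. By Markov's inequality, some outcome meets both bounds up to a factor 3. Fix it.

Open $R_b\cup Z$ and close the blocks of the remaining choices. These blocks are distinct and imported, so the price is as claimed. Both sets have size at most $CK\le N$. Opened points that are not kernel vertices are ignored in the kernel.

**Cost.** Let x be an unharmed point of $U\setminus X$ or the anchor of a closed block, and let p be its target. Then p is opened, is low, or is inner in an unclosed block not containing x. By Step 2 and (B4), x is opened or creates an edge to the solution of length at most $(1+O(\gamma))d(x,p)+2\theta_{b-1}$.

Exchanging a link within its type changes the block size and the distance by factors $1+O(\gamma)$. For $Q\in\mathcal V_b$ with present anchor y, (B1) and (B2) give
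$$|Q|\,d(y,F)^z\le(1+O(\gamma))\sum_{v\in Q}d(v,F)^z.$$
To absorb the additive terms, use $(r+O(\theta))^z\le(1+O(\gamma))r^z+O(\theta/\gamma)^z$ and $A_b\subseteq Y_{b-1}$. This yields the first two terms of (2).

Every remaining point of U has $h_\pi\le\theta_b$. Those outside X with $\rho>a_b$ lie in $Y_b$. Those that are harmed or in X contribute at most CδΛ. Lemma B.1 transfers the bound from U to the sample. □

### B.6 Proof Completion of Theorem 1.2

**Approximation ratio.** Let $\tau_b$ be (2) rounded up to a multiple of δΛ. A point of $A_b$ either belongs to a block of $\mathcal V_b$, or is in no live block and has radius in $(a_{b-1},a_b]$. So the sets $A_b$ are disjoint and avoid the occupied blocks. Lemma A.3 gives
$$\sum_b\tau_b\le\sum_{v\text{ in no occupied block}}d(v,F_0)^z+O(\gamma)\Lambda\le3\Lambda .$$

At level b, consider the pattern computed for $\tau_b$. By Lemmas B.2 and B.6, its price is at most
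$$|R_b|-|\mathcal V_b|+C\delta K\log n+O(\gamma^2\tau_b/\lambda)\le CK.$$
Each closed block adds $\Omega(\gamma^z\lambda)$ to its kernel cost, so it closes at most CK blocks. It therefore opens at most CK points, and was stored as an option. Its value is at most $\alpha\tau_b+2\delta\Lambda$.

By items 1 and 4 of Lemma A.3, these options have estimate at most $\alpha\,\mathrm{OPT}+O(\gamma)\Lambda$.

**Number of centers.** We bound the size of this choice.

- All points were settled or in live blocks at time $t_{b_{\max}}$. So at most $\delta m_{b_{\max}}\le\delta K$ are pending.
- By (1), $O(\delta K\log n)$ stored blocks are retired or were created after the last rebuild of their level.
- By (1) and item 5, $\sum_b|R_b|\le\#\text{spare}+\gamma^2K+O(\delta K\log n)$.
- A vacant level-b block that is not closable contributes at least λ/2 to $|Y_b|\theta_b^z$. So there are at most $2\gamma^2K$ such blocks over all levels.

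Since $|F|=\#\text{occupied}+\#\text{spare}$, the size bound is at most
$$|F|+O(\gamma^2)K+C\delta K\log^2n\;\le\;k-\lfloor\gamma K\rfloor+\gamma K\;<\;k+1 .$$
It is an integer, so it is at most k. Hence the estimate of $S_k$ is at most $\alpha\,\mathrm{OPT}+O(\gamma)\Lambda$. Lemma B.3 and $\Lambda<2\,\mathrm{OPT}$ give the ratio α + ε.

**Update time.** Store each row in a balanced tree with counts and sums of z-th powers. A radius, a seed test, or a value $\psi_Q(p)$ then takes $\tilde O(1)$ time. Only touched points and members of newly retired blocks can become outer seeds. Representatives are kept in heaps, and pending points in a tree ordered by radius.

A block Q has $\tilde O(|Q|)$ links. By Lemma A.1, maintaining blocks and links takes $\tilde O(n+u)$ time, and there are $O(n+u)$ events.

A kernel is built in time $\tilde O(s\ell+N\ell+m_{b-1})=\tilde O(m_b)$ and has at most $n^2$ edges. Step 3 makes $\tilde O(1)$ solver calls. Patching takes near-linear time, because each distance label can decrease at most $2^H$ times. Rebuilding levels $b,\dots,b_{\max}$ therefore costs $\tilde O(m_b\,t(n^2))$. We charge this to the more than $\delta m_b$ events that triggered it. Initialization is covered by $m_0\le CKn$.

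Values are multiples of δΛ of size $O(\Lambda)$. A knapsack recursion over the levels thus finds the least price for every total value in $\tilde O(1)$ time. There are $O(\log^2n)$ copies, so selecting $S_k$ and testing membership take $\tilde O(1)$ time. The selected options close $\tilde O(K)=\tilde O(k)$ blocks, so listing $S_k$ takes $\tilde O(k)$ time. □

## C A NEAR-LINEAR STATIC SOLVER

We prove Theorem 1.3. Assume that the graph has more than k vertices and that the least direct cost $\Phi^*$ is finite. Let w denote the vertex weights, and let $q,\mu>0$ be small constants depending on z, ε and Δ.

**One round.** Let S be the current set of k centers, of cost $\Phi>0$. Let $c(v)$ be the nearest center to v, at distance $s_v$. Put each center into a set A independently with probability q. For each threshold $\tau=\Phi/2^i$ with $0\le i\le O(\log m)$, run the following *pass* from S. Keep the best result.

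During a pass, let $\beta(v)$ be the z-th power of the minimum of Δ, $d(v,S\setminus A)$, and the lengths of edges from v to vertices opened in the pass. Here each vertex counts as its own neighbor at length zero. Put $e(v)=\min\{\beta(v),s_v^z\}$ until $c(v)$ is removed, and $e(v)=\beta(v)$ afterwards. Then $e(v)$ bounds the true cost of v from above.

The *score* of a swap that changes e to e′ is
$$\sum_vw(v)\,\varphi\big(e(v)-e'(v)\big),\qquad\text{where }\varphi(x)=x-\mu\max\{x,0\}.$$
Visit every vertex o once. Find the not yet removed $c\in A$ for which swapping c for o has the best score. Perform the swap if the score is at least τ.

**Lemma C.1.** *A round takes $\tilde O(m)$ time.*

*Proof.* Keep the removal losses $\sum_{c(v)=c}w(v)(\beta(v)-e(v))$ in a heap. The score of $(c,o)$ is the score of opening o, minus the loss of c, plus a nonnegative correction. The correction vanishes unless $c=c(v)$ for a neighbor v of o. So the best c is found in $\tilde O(1+\deg o)$ time. Opening o changes only its neighbors, and each cluster loses its center at most once per pass. □

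**Lemma C.2.** *If $\Phi>(\alpha_z+\varepsilon)\Phi^*$, then with constant probability a round decreases the cost by $\Omega(\Phi/\log m)$.*

*Proof.* In an optimal direct solution, let v be served by $o(v)$ at length $o_v$. Map each optimal center o to its nearest center $\eta(o)\in S$.

As in Gupta & Tangwongsan (2008), pair each center of S that has exactly one preimage with that preimage. Distribute the other optimal centers, at most two each, among the centers with no preimage. For each pair $(c,o)$, no $o'\ne o$ has $\eta(o')=c$.

Let $\beta_0$ be the initial β, and put
$$G(c,o)=\sum_{o(v)=o}w(v)\varphi(s_v^z-o_v^z)-\sum_{c(v)=c,\;o(v)\ne o}w(v)\big(\beta_0(v)-s_v^z\big).$$
For v in the second sum, $\eta(o(v))\ne c$ is within $2o_v+s_v$ of v. In particular, $2o_v+s_v\ge1$. Hence
$$\mathbb E[\beta_0(v)\mid c\in A]\le(1+q\Delta^z)(2o_v+s_v)^z.$$
By Minkowski's inequality,
$$\mathbb E\sum_{(c,o):\,c\in A}G(c,o)\ge q\Big[(3-\mu)\Phi-\Phi^*-2(1+q\Delta^z)\big(2(\Phi^*)^{1/z}+\Phi^{1/z}\big)^z\Big].$$
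By the definition of $\alpha_z$, this is $\Omega(\Phi)$ for small q and μ. The sum never exceeds Φ, so it is $\Omega(\Phi)$ with constant probability. In that case, for one of the thresholds τ, there are j pairs with $c\in A$ and $G(c,o)\ge2\tau$, where $j\tau=\Omega(\Phi/\log m)$.

Let Γ be the decrease of $\sum w(v)e(v)$ in that pass. The pass makes at most Γ/τ swaps. The individual decreases of the terms $w(v)e(v)$ total at most Γ/μ.

Consider one of the j pairs when o is visited. If c has not been removed, the pair has score at least
$$G(c,o)-\sum_{o(v)=o}w(v)\max\{s_v^z-e(v),0\}.$$
For at most 2Γ/τ pairs, c has been removed. For at most Γ/(μτ) pairs, the subtracted sum exceeds τ. Every other pair causes a swap. Thus $j\tau\le(3+1/\mu)\Gamma$. □

*Proof of Theorem 1.3.* A round never increases the cost. The initial cost is $O(mW)$, and every positive cost is at least 1. By Lemma C.2, $O(\log m\log(mW))$ rounds suffice with probability at least 1/2. Lemma C.1 gives the running time. □

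## D A BARRIER FOR WEIGHTED POINTS

We use the following result.

**Lemma D.1 (Abboud et al., 2017, Theorem 1.3).** *Assume SETH. Let $\mathcal A,\mathcal B$ be families of N subsets of a universe of size $r=N^{o(1)}$, where all sets in $\mathcal B$ have size h. For no constant $\varepsilon>0$ can one distinguish in time $O(N^{2-\varepsilon})$ between the following cases:*

- *some $T\in\mathcal B$ is contained in some $A\in\mathcal A$;*
- *$|A\cap T|\le h/2^{(\log N)^{1-o(1)}}$ for all $A\in\mathcal A$ and $T\in\mathcal B$.*

*Proof of Theorem 1.5.* By copying each element $\lceil\log N\rceil$ times, assume that $h\to\infty$. Suppose that preprocessing takes $O(n^c)$ time, with $c\ge2$. Split $\mathcal A$ into groups of size $N^{1/c}$.

For each group, build an instance with $n=N^{1/c}+2r$ points, $k=r+1$, and $R=n^2$:

- Each set A in the group is a point of weight 1.
- Each element j gives a point $v_j$ of weight $n^2$ and a twin $v'_j$ of weight $\lceil n^{2z+4}\rceil$.
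- If $j\in A$, both $v_j$ and $v'_j$ are at distance R from A.
- Twins are at distance 1 from each other, and all other distances are 2R.

For each $T\in\mathcal B$, raise $d(v_j,v'_j)$ to 2R for all $j\in T$, list the centers, and undo the changes. Twins have equal distances to every third point, and all other distances lie in $[R,2R]$. So every update preserves the triangle inequality.

If $T\subseteq A$ for some A in the group, opening A and all $v'_j$ costs at most $(1+o(1))n^2hR^z$.

In the second case of Lemma D.1, every solution costs at least $(1-o(1))n^2h(2R)^z$ on the 2r element points alone. Indeed, omitting any $v'_j$ already costs more. If all $v'_j$ are open, the one remaining center helps only $o(h)$ of the points $v_j$ with $j\in T$.

Evaluating the listed centers on the element points takes $O(r^2)$ time and distinguishes the two cases. The total time is
$$N^{1-1/c}\big(O(N)+N^{1+o(1)}n^{1-\varepsilon}\big)=N^{2-\Omega(1)},$$
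which contradicts Lemma D.1. □
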